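# Exact Fractional Kirchberger Bounds for Classification with Margins and Imprecise Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—The fractional Kirchberger theorem of Lee, Shabbir, and Abbas states that if an α fraction of the $(d+2)$-point subsets of a labeled dataset in $d$ dimensions are linearly separable, then some hyperplane has accuracy at least $1-(1-\alpha)^{1/(d+2)}$. We replace this guarantee by the optimal one, for subsets of every size and for samples that are arbitrary compact regions. The main ingredient is an exact upper bound theorem for convex cones, a spherical counterpart of the theorem of Kalai and Eckhoff. For all $n$, $r$, $m$, and $d$, it gives the largest possible number of intersecting $m$-tuples among $n$ convex sets on the $d$-sphere, no $r+1$ of which intersect. Optimal guarantees follow for classification with a prescribed margin, for classifiers without a bias term, and for separation by hyperspheres. Wagner's asymptotic bound on simplicial depth is recovered as a special case.**

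***Index Terms*—Kirchberger theorem, fractional Helly theorem, upper bound theorem, convex cones, Gale duality, support vector machines (SVMs)**

## I. Introduction

*How much accuracy is guaranteed once most small subsets of a dataset can be classified without error?* Capacity measures such as the VC-dimension describe a class of models, and so cannot answer this question for a particular dataset. Helly-type theorems can, and the basic example is due to Kirchberger [1].

**Theorem 1.1. (Kirchberger)** *A finite set of points in $E^d$ with labels $\pm1$ is strictly linearly separable if all its subsets of at most $d+2$ points are.*

Lee, Shabbir, and Abbas [2] gave a fractional version. Let α be the fraction of separable $(d+2)$-subsets of an $n$-point dataset, and let $\beta n$ be the size of a largest separable subset. Their main theorem [2, Theorem 1.3] is the inequality

$$1-\alpha\ \ge\ (1-\beta)^{d+2}. \tag{1}$$

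They also consider margins and hyperspheres, for which their statements assert the existence of a positive β.

Inequality (1) comes from the optimal fractional Helly theorem in $E^{d+1}$ and is described in [2] as optimal. However, the convex sets that arise from classifiers are cones, and for cones it is not. When the samples are points in general position, the cones are halfspaces, and a better asymptotic bound can be read off from work of Wagner [3] and of Bukh, Matoušek, and Nivasch [4] (see Section II-B). Once a margin is required, or a sample is only known to lie in some region, the cones are no longer halfspaces and those results do not apply. Choosing one point from each region does not help, since it can increase β. We solve the extremal problem for arbitrary cones exactly.

### A. Our Results

We set $\binom ab=0$ unless $0\le b\le a$, and define

$$U_{d,m}(n,r)=\sum_{i=0}^{d}\binom{n-r+d}{i}\binom{r-d}{m-i}+\binom{m-1}{d}\binom{\min\{r,\,n-r+d\}}{m},$$

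$$\Phi_{d,m}(\beta)=\sum_{i=0}^{d}\binom mi(1-\beta)^i\beta^{m-i}+\binom{m-1}{d}\min\{\beta,1-\beta\}^m .$$

For fixed $d$ and $m$, the ratio $U_{d,m}(n,r)/\binom nm$ tends to $\Phi_{d,m}(\beta)$ as $n\to\infty$ and $r/n\to\beta$. In the statements below, $d\ge1$, $d\le r\le n$, and $d+1\le m\le n$. A *cone* is a convex set that avoids the origin and is closed under multiplication by positive scalars. Cones in $E^{d+1}$ correspond to convex sets on the $d$-sphere.

**Theorem 1.2. (Upper Bound Theorem for Cones)** *Consider a family of $n$ cones in $E^{d+1}$.*

*(a) If no $r+1$ members intersect, then at most $U_{d,m}(n,r)$ of the $m$-member subfamilies intersect.*

*(b) For all $d$, $n$, and $r$, some family attains the bound in (a) for all $m$ simultaneously.*

*(c) If an α fraction of the $m$-member subfamilies intersect, and a largest intersecting subfamily has $\beta n$ members, then $\alpha\le\Phi_{d,m}(\beta)$.*

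The first sum in $U_{d,m}$ is exactly the Kalai–Eckhoff bound for convex sets in $E^d$. Passing from $E^d$ to the sphere therefore costs one extra term, whereas (1) pays for a whole extra dimension. The consequence for classification is as follows.

**Theorem 1.3. (Sharp Fractional Kirchberger)** *Consider $n$ labeled non-empty compact sets in $E^d$. If no $r+1$ of them are separable, then at most $U_{d,m}(n,r)$ of the $m$-member subsets are separable. Whenever $2r\ge n+d$, equality holds for all $m$ for some dataset of points. If an α fraction of the $m$-member subsets are separable, and a largest separable subset has $\beta n$ members, then $\beta\ge1/2$ and $\alpha\le\Phi_{d,m}(\beta)$.*

For $m=d+2$, the last inequality reads

$$1-\alpha\ \ge\ \psi_d(1-\beta),\qquad \psi_d(t)=(d+2)t^{d+1}-2(d+1)t^{d+2}. \tag{2}$$

On $[0,1/2]$ the function $\psi_d$ increases from $0$ to $2^{-d-1}$ and satisfies $\psi_d(t)\ge t^{d+1}$. Hence, if at least an α fraction of the $(d+2)$-subsets are separable, the best accuracy that can be guaranteed for all $n$ is

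$$\beta^*(\alpha)=\begin{cases}1-\psi_d^{-1}(1-\alpha), & \alpha\ge 1-2^{-d-1},\\ 1/2, & \text{otherwise.}\end{cases}$$

This exceeds the guarantee of (1) for every $\alpha<1$. For $d=2$ and $\alpha=0.95$, for instance, the guaranteed accuracy rises from $0.527$ to $0.722$. Because the samples may be regions, we also obtain the optimal forms of the other two fractional theorems announced in [2].

**Theorem 1.4. (Sharp Bound with a Margin)** *For every $w_0>0$, Theorem 1.3, including its equality statement, holds for labeled points with "separable" replaced by "separable with margin $w_0$".*

**Theorem 1.5. (Sharp Bound for Hyperspheres)** *Theorem 1.3, including its equality statement, holds for separation by hyperspheres in $E^d$, with $d+1$ in place of $d$ in the bounds and in the ranges of $r$ and $m$.*

Section II collects the tools and describes the closest earlier work. Section III contains the proofs. Section IV gives a consequence for random sampling, and Section V concludes.

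## II. From Classifiers to Cones: Geometric Background

Datasets and families are indexed by $[n]=\{1,\dots,n\}$ and may contain repetitions. A family *intersects* if its members have a common point.

**Definition 2.1. (Separability)** *A dataset consists of samples $(X_i,y_i)$, where $X_i\subset E^d$ is non-empty and compact and $y_i=\pm1$. A subset is separable if some hyperplane has its positive samples strictly on one side and its negative samples strictly on the other. Separability by a hypersphere is defined in the same way. Labeled points are separable with margin $w_0$ if some separating hyperplane is at distance at least $w_0$ from each of them.*

**Definition 2.2. (General Position)** *Vectors in $E^{d+1}$ are in general position if any $d+1$ or fewer of them are linearly independent. A halfspace always means a set $\{w:\langle w,v\rangle>0\}$ with $v\ne0$. Halfspaces are in general position if their normals $v$ are.*

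### A. Duality

As in [2], we pass to the space of classifiers. The sample $(X_i,y_i)$ is represented by the cone

$$C_i=\{(a,b)\in E^d\times\mathbb R:\ y_i(\langle a,x\rangle+b)>0\ \text{ for all }x\in X_i\}. \tag{3}$$

A subset is separable exactly when its cones intersect. A common point with $a=0$ causes no difficulty: then all the labels agree, and a distant hyperplane separates.

For a finite set $P\subset E^{d+1}$, write $P^+=\{w:\langle w,x\rangle>0\text{ for all }x\in P\}$. By the separation theorem, $P^+=\emptyset$ if and only if $0\in\operatorname{conv}P$.

**Observation 2.1.** *Consider halfspaces in general position.*

*(a) If the closures of some of them share a non-zero point, then those halfspaces intersect.*

*(b) If sufficiently close copies of one member $H$ are added, then a subfamily intersects if and only if it does so after each copy is replaced by $H$.*

For (a), at most $d$ boundary hyperplanes contain the point. Their normals are independent, so a small move makes all the inequalities strict. In (b), one implication follows from openness. The other follows from (a) by taking a limit of unit vectors.

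### B. Fractional Helly and Simplicial Depth

The following two results are the closest to ours. Neither is used in the proofs.

**Theorem 2.1. (Kalai [5], Eckhoff [6])** *Among $n$ convex sets in $E^d$, no $r+1$ of which intersect, at most $\sum_{i=0}^d\binom{n-r+d}{i}\binom{r-d}{m-i}$ of the $m$-member subfamilies intersect, and this is best possible.*

**Theorem 2.2. (Wagner [3]; Bukh, Matoušek, and Nivasch [4])** *Let $0<t\le1/2$, and consider $n$ points in general position in $E^{d+1}$. If every closed halfspace containing the origin contains at least $tn$ of them, then the origin lies in at least $\psi_d(t)\binom n{d+2}-O(n^{d+1})$ of the simplices they span. The coefficient $\psi_d(t)$ is best possible.*

Applied to the vectors $y_i(x_i,1)$, Theorem 2.2 gives (2) up to $O(1/n)$ for points $x_i$ in general position, together with its asymptotic sharpness. For larger random samples, estimates in terms of depth were obtained by Leroux [7], using the method of Wagner and Welzl [8], and by Hayakawa, Lyons, and Oberhauser [9], who also allow a distance tolerance.

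### C. Face Numbers of Simple Polytopes

We rely on one substantial external result. It combines the Dehn–Sommerville equations with Stanley's generalized lower bound inequalities [10].

**Theorem 2.3. (Generalized Lower Bound)** *For a simple polytope of dimension $e$, there are integers $h_0,\dots,h_e$ such that the number of $i$-dimensional faces is $\sum_j h_j\binom{e-j}{i}$ for each $i\ge0$. They satisfy $h_j=h_{e-j}$ and $1=h_0\le h_1\le\dots\le h_{\lfloor e/2\rfloor}$.*

Gale duality links this theorem to halfspaces in general position, as developed by C. W. Lee [11] and Welzl [12]. Lemma 2 below is that known link, and we claim no novelty for the case of Theorem 1.2(a) that follows directly from it. Our contributions are the bound for arbitrary cones and the extremal families for $2r<n+d$, a range that halfspaces in general position never reach.

## III. Exact Bounds on Classification Performance from Local Data

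To prove the upper bound, we enclose each cone in a halfspace and then shrink the halfspaces back, one constraint at a time. The size of the largest intersecting subfamily changes during this process, but a suitable linear transform of the intersection counts is monotone in every coordinate. After proving the bound, we construct the extremal families and return to classification.

### A. Upper Bound Theorem for Cones

The arguments of this subsection also apply when $d=0$. For a family of $n\ge d+1$ cones in $E^{d+1}$, let $N_m$ be the number of non-intersecting $m$-member subfamilies. Put $L=n-d-1$, and define the *$g$-vector* $(g_0,\dots,g_L)$ of the family by

$$N_m=\sum_{j=0}^{L}g_j\binom{L-j}{m-d-1}\qquad(d+1\le m\le n). \tag{4}$$

This system is triangular with unit diagonal: $g_j$ is determined by $N_n,\dots,N_{n-j}$.

**Lemma 1.** *For any cones $C_1,\dots,C_n$, there are disjoint non-empty finite sets $P_1,\dots,P_n$, whose union is in general position, such that $(C_i)$ and $(P_i^+)$ have the same intersecting subfamilies.*

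*Proof.* Choose a common point, called a witness, for each non-empty intersecting subfamily. Let $D_i$ consist of the non-negative combinations of the witnesses in $C_i$, with $D_i=\{0\}$ if there are none. Then $D_i\setminus\{0\}\subseteq C_i$. Since $D_i$ is a finitely generated proper subset of $E^{d+1}$, it has the form $\{w:\langle w,x\rangle\ge0\text{ for all }x\in R_i\}$ for a non-empty finite set $R_i$.

The convex hull of the witnesses in $C_i$ avoids the origin, so some vector has positive inner product with all of them. Adding a small multiple of it to $x\in R_i$ shows that every neighborhood of $x$ contains a non-empty open set of vectors with the same property. Form $P_i$ by replacing each $x\in R_i$ with such a vector within distance $\eta$, choosing all these vectors distinct and in general position.

Intersecting subfamilies keep their witnesses. Conversely, if $\bigcap_{i\in S}P_i^+\neq\emptyset$ for arbitrarily small $\eta$, then a limit of unit vectors lies in $\bigcap_{i\in S}D_i$, and hence in $\bigcap_{i\in S}C_i$. Thus every sufficiently small $\eta$ works. ∎

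**Lemma 2.** *The $g$-vector $\gamma$ of $n$ halfspaces in general position satisfies $\gamma_{L-j}=-\gamma_j$ for all $j$, and $\gamma_j\ge0$ for $j\le L/2$.*

*Proof.* If the whole family intersects, then $\gamma=0$. Otherwise, let $v_1,\dots,v_n$ be the normals, and consider the non-empty polytope

$$Q=\Big\{\lambda\in\mathbb R^n:\ \lambda\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_iv_i=0\Big\}.$$

Its faces are the sets $Q_S=\{\lambda\in Q:\operatorname{supp}\lambda\subseteq S\}$, and $Q_S\ne\emptyset$ exactly when $S$ is non-intersecting. By general position, the support of any $\lambda\in Q$ indexes at least $d+2$ vectors, which span $E^{d+1}$. Therefore a non-empty $Q_S$ contains a point with support exactly $S$, and has dimension $|S|-d-2$.

It follows that $\dim Q=L-1$ and that $N_m$ counts the faces of dimension $m-d-2$ for $m\ge d+2$, while $N_{d+1}=0$. Each vertex lies on $n-d-2=L-1$ edges, so $Q$ is simple.

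Take $h$ from Theorem 2.3, and put $h_{-1}=h_L=0$. By Pascal's rule,

$$\sum_{j=0}^L(h_j-h_{j-1})\binom{L-j}{m-d-1}=\sum_{j=0}^{L-1}h_j\binom{L-1-j}{m-d-2}=N_m .$$

Thus $\gamma_j=h_j-h_{j-1}$, and Theorem 2.3 gives both claims. ∎

The next lemma is in the spirit of Wegner's sweeping argument for nerves of convex sets [13]. Its proof uses the uniqueness of the optimal basis of a non-degenerate linear program.

**Lemma 3.** *Let $P_1,\dots,P_n$ be disjoint non-empty finite sets, and let $x$ be a further vector, with all these vectors in general position. Adding $x$ to $P_i$ does not decrease any entry of the $g$-vector of $(P_1^+,\dots,P_n^+)$.*

*Proof.* Write $P_S=\bigcup_{j\in S}P_j$ for the vectors present before the addition, and fix $v\in P_i$. Call $S\subseteq[n]$ *lost* if it intersects before the addition but not after. We partition the lost sets into intervals $[\sigma,\tau]=\{S:\sigma\subseteq S\subseteq\tau\}$ with $|\sigma|\le d+1$.

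Call a $d$-element set $B\subseteq P_{[n]}\setminus\{v\}$ *admissible* if

$$-x=\lambda_Bv+\sum_{b\in B}\mu_{B,b}\,b\qquad\text{with }\lambda_B>0\text{ and all }\mu_{B,b}>0. \tag{5}$$

Since $B\cup\{v\}$ is a basis, there is a unique $w_B$ orthogonal to $B$ with $\langle w_B,v\rangle=1$. By general position, $w_B$ is orthogonal to no vector of $P_{[n]}\setminus B$. Set

$$\sigma_B=\{i\}\cup\{j:P_j\cap B\ne\emptyset\},\qquad \tau_B=\{j:\langle w_B,y\rangle\ge0\text{ for all }y\in P_j\}.$$

Then $|\sigma_B|\le d+1$. The interval $[\sigma_B,\tau_B]$ may be empty.

*Every $S\in[\sigma_B,\tau_B]$ is lost.* The vector $w_B$ is positive on $P_S\setminus B$ and zero on the independent set $B$. A small perturbation of it therefore lies in $P_S^+$. After $x$ is added, (5) is a positive dependence among the vectors belonging to $S$.

*The intervals are disjoint.* Suppose that $S$ lies in the intervals of both $B$ and $B'$. Taking the inner product of $w_B$ with the two expansions (5) gives

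$$\lambda_B=\lambda_{B'}+\sum_{b\in B'}\mu_{B',b}\langle w_B,b\rangle\ \ge\ \lambda_{B'}.$$

By symmetry, equality holds. So $w_B$ is orthogonal to $B'$, which forces $B'=B$.

*Every lost $S$ lies in an interval.* We have $i\in S$ and $0\in\operatorname{conv}(P_S\cup\{x\})\setminus\operatorname{conv}P_S$. Hence $-x$ lies in the closed set $D$ of non-negative combinations of $P_S$. Since some linear functional is positive on $P_S$, there is a largest $\lambda\ge0$ with $z=-x-\lambda v\in D$. The point $z$ is not interior to $D$, so some $w\ne0$ is non-negative on $P_S$ and orthogonal to $z$.

Write $z=\sum_{b\in B}\mu_bb$ with $B\subseteq P_S$ and all $\mu_b>0$. Then $B$ is orthogonal to $w$, so $|B|\le d$. The non-trivial dependence $x+\lambda v+\sum\mu_bb=0$ must involve at least $d+2$ distinct vectors. Hence $|B|=d$, $v\notin B$, and $\lambda>0$. Thus $B$ is admissible, $w$ is a positive multiple of $w_B$, and $S\in[\sigma_B,\tau_B]$.

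It remains to count the sets in a non-empty interval $[\sigma,\tau]$. Order $\tau$ with the elements of $\sigma$ first. Group the members of the interval that have at least $d+1$ elements according to their first $d+1$ elements. These include $\sigma$, so the later elements can be chosen freely. A group with $c$ later elements available has $0\le c\le L$ and contains $\binom c{m-d-1}$ sets of size $m$. By (4), its loss increases $g_{L-c}$ by one and changes no other entry. ∎

We can now prove the two inequalities of Theorem 1.2.

*Proof of Theorem 1.2(a).* Let $g$ be the $g$-vector of the family. Apply Lemma 1, select one vector from each $P_i$, and let $\gamma$ be the $g$-vector of the resulting halfspaces. Restoring the other vectors one at a time, we obtain from Lemma 3 that

$$g_j\ge\gamma_j\qquad(0\le j\le L). \tag{6}$$

Put $k=n-r\le L+1$ and $\omega_j=\binom{L-j}{m-d-1}$. The number of $m$-subsets of $[n]$ whose $(d+1)$-st smallest element is $j+d+1$ equals $\binom{j+d}d\omega_j$. Therefore $\sum_{j=0}^L\binom{j+d}{d}\omega_j=\binom nm$. Since $N_m=\binom nm$ for all $m>r$, the triangularity of (4) gives

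$$g_j=\binom{j+d}{d}\qquad(0\le j<k). \tag{7}$$

For any $m$, the terms of (4) with $j<k$ thus count the $m$-subsets with at least $d+1$ elements in $[k+d]$. That is,

$$\sum_{j<k}g_j\omega_j=\binom nm-\sum_{i=0}^d\binom{k+d}{i}\binom{r-d}{m-i}. \tag{8}$$

Let $q=\min\{k,r-d\}$. The remaining indices $k,\dots,L$ consist of the possibly empty block $k\le j\le L-k$ and the indices $L-i$ with $0\le i<q$. Since $\omega_j$ is non-negative and non-increasing in $j$, (6) and Lemma 2 give

$$\sum_{k\le j\le L-k}g_j\omega_j\ \ge\sum_{k\le j<L/2}\gamma_j(\omega_j-\omega_{L-j})\ \ge\ 0. \tag{9}$$

For $i<q$, we use (6) twice and then (7):

$$g_{L-i}\ \ge\ \gamma_{L-i}=-\gamma_i\ \ge\ -g_i=-\binom{i+d}{d}.$$

Since $\binom{i+d}d\binom i{m-d-1}=\binom{m-1}d\binom{i+d}{m-1}$, this yields

$$\sum_{i<q}g_{L-i}\,\omega_{L-i}\ \ge\ -\binom{m-1}{d}\sum_{i<q}\binom{i+d}{m-1}=-\binom{m-1}{d}\binom{q+d}{m}. \tag{10}$$

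Finally, $q+d=\min\{n-r+d,r\}$. Adding (8), (9), and (10) gives $\binom nm-N_m\le U_{d,m}(n,r)$. ∎

*Proof of Theorem 1.2(c).* We may assume $\beta>0$. Replace each cone by $M$ identical copies. A uniformly random $m$-member subfamily of the new family uses at most $m$ original cones. Completing these at random to exactly $m$ gives, by symmetry, a uniformly random $m$-member subfamily of the original family. If the latter intersects, so does the former. By (a), for large $M$,

$$\alpha\le U_{d,m}(Mn,M\beta n)\Big/\binom{Mn}{m}.$$

Let $M\to\infty$. ∎

### B. Extremal Families

Let $d\ge0$ and $u\ge1$. Call a family of $2u+d$ halfspaces in $E^{d+1}$ *balanced* if it is in general position and no $u+d+1$ members intersect. Write

$$K_{d,u}(m)=\sum_{i=0}^d\binom{u+d}{i}\binom{u}{m-i}.$$

Part (c) of the next lemma adds a cluster to a balanced family, an idea used in the asymptotic construction of [4].

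**Lemma 4.** *Let $H$ be a member of a balanced family.*

*(a) For $m\ge d+1$, exactly $K_{d,u}(m)+\binom{m-1}d\binom{u+d}m$ of the $m$-member subfamilies intersect.*

*(b) For $m\ge0$, exactly $K_{d,u}(m)$ of the $m$-member subfamilies have a common point in $H$. These subfamilies may include $H$.*

*(c) Adding $c\ge0$ sufficiently close copies of $H$ gives a family that attains Theorem 1.2(a) with $n=2u+d+c$ and $r=u+d+c$.*

*Proof.* For halfspaces in general position, we may take $\gamma=g$ in the proof of Theorem 1.2(a), and then (10) is an equality. If also $n-2k\in\{d,d+1\}$, the block in (9) is empty or consists of the index $L/2$, where $\gamma$ vanishes. In these two cases the bound is attained. Taking $k=u$ and $n=2u+d$ proves (a).

For (b), add one close copy $H'$ of $H$, keeping general position. No $u+d+2$ members of the enlarged family intersect, so it attains the bound with $k=u$ and $n=2u+d+1$. By Observation 2.1(b), the desired number equals the number of intersecting $(m+1)$-member subfamilies containing $H'$. For $m\ge d$, this is

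$$U_{d,m+1}(2u+d+1,u+d+1)-U_{d,m+1}(2u+d,u+d)=K_{d,u}(m).$$

For $m<d$, every subfamily qualifies by general position, and $K_{d,u}(m)=\binom{2u+d}m$.

In (c), no $u+d+c+1$ members intersect. By (a), (b), and Observation 2.1(b), the number of intersecting $m$-member subfamilies is

$$\binom{m-1}d\binom{u+d}m+\sum_{b=0}^m\binom cbK_{d,u}(m-b).$$

This equals $U_{d,m}(n,r)$ by Vandermonde's identity. ∎

Identify $E^{d+1}$ with the space of polynomials $p(x)=c_0+c_1x+\dots+c_dx^d$. Let $\mathcal B_d$ be the family of halfspaces

$$c_l>0\quad(0\le l\le d),\qquad\qquad(-1)^ip(i)>0\quad(1\le i\le 2u-1).$$

**Lemma 5.** *The family $\mathcal B_d$ is balanced.*

*Proof.* By Descartes' rule of signs, a non-zero polynomial with $j$ vanishing coefficients has at most $d-j$ positive zeros. This proves general position.

By openness, it suffices to show that a polynomial on none of the boundary hyperplanes violates at least $u$ conditions. Suppose that it violates $b$ conditions of the first kind and $b'$ of the second. Let $\theta$ be the number of negative entries in the pair $(c_0,c_d)$. The coefficient sequence has at most $2b-\theta$ sign changes. The sequence $c_0,p(1),\dots,p(2u-1),c_d$ has at least $2u-2b'-\theta$ sign changes, each giving a different positive zero of $p$. Descartes' rule yields $b+b'\ge u$. ∎

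*Proof of Theorem 1.2(b).* For $r=n$, take equal halfspaces. For $r=d$, the bound is zero and distinct rays attain it. If $(n+d)/2\le r<n$, apply Lemmas 4(c) and 5 with $u=n-r$ and $c=2r-n-d$.

In the remaining case, put $u=r-d\ge1$ and $\nu=n+d-2r\ge1$, so that $n=2u+d+\nu$. We add $\nu$ flat cones to $\mathcal B_d$ and narrow $d$ of its halfspaces to make room for them.

*Step 1: Interpolation conditions.* Choose real numbers $z_d<\dots<z_1<t_1<\dots<t_\nu$. Consider the following equations for a polynomial $P$, where the *order* of an equation is that of the derivative in it:

$$P(t_i)=0\quad(1\le i\le\nu),\qquad\qquad P^{(l)}(z_l)=0\quad(1\le l\le d). \tag{11}$$

We need the following fact, whose proof is the classical Rolle argument from Birkhoff interpolation.

(∗) *If $0\le b\le d$, $\deg P\le b$, and $P$ satisfies $b+1$ of the equations (11), all of order at most $b$, then $P=0$.*

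Let $e_i$ be the number of chosen equations of order at most $i$. At most $b-i$ have larger order, so $e_i\ge i+1$ for $0\le i\le b$. Put $z_0=t_1$. By Rolle's theorem and induction, $P^{(i)}$ has at least $e_i-i\ge1$ distinct zeros in $[z_i,t_\nu]$. Hence none of $P,P',\dots,P^{(b)}$ is a non-zero constant, which proves (∗).

By (∗), for $1\le a\le d$, each set $Z$ of $a$ equations of order less than $a$ has a unique monic solution $P_Z$ of degree $a$. Translating all the nodes translates these finitely many polynomials. We move the nodes so far to the left that all $a+1$ coefficients of every $P_Z$ are positive.

*Step 2: The family.* For $\varepsilon,\delta>0$, define the cones

$$T_i=\{p:\ p(\delta t_i)=0,\ c_0>0\}\qquad(1\le i\le\nu),$$

$$J_l=\{p:\ c_{l-1}>\varepsilon\,|p^{(l)}(\delta z_l)|\}\qquad(1\le l\le d).$$

Our family is obtained from $\mathcal B_d$ by replacing the halfspace $c_{l-1}>0$ with $J_l$ for $1\le l\le d$ and adding all the $T_i$. It has $n$ members. We associate $T_i$ and $J_l$ with the corresponding equations in (11).

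For $0\le a\le d$, let $\mathcal Z_a$ consist of all the $T_i$ and the $J_l$ with $l<a$. Let $\mathcal W_a$ consist of the $J_l$ with $l>a$ and the $2u$ unchanged halfspaces. The family is the disjoint union of $\mathcal Z_a$, $\mathcal W_a$, and, when $a\ge1$, the single member $J_a$.

Let $F_a=\{p:c_0=\dots=c_{a-1}=0\}$. Restrict to $F_a$ the halfspaces of $\mathcal B_d$ that correspond to $\mathcal W_a$. Division by $x^a$ identifies them with $\mathcal B_{d-a}$, and the halfspace $c_a>0$ is one of them.

Call $W\subseteq\mathcal W_a$ *$a$-good* if its corresponding halfspaces have a common point in $F_a$, where for $a\ge1$ we also require $c_a>0$. Fix one such point $p^{a,W}$ for each pair $(a,W)$. Choose $\varepsilon$ so small that each $p^{a,W}$ satisfies

$$c_{l-1}>\varepsilon\, l!\,|c_l|\qquad\text{whenever }J_l\in W. \tag{12}$$

From now on $\varepsilon$ is fixed. We show that every sufficiently small $\delta$ works.

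*Step 3: No $r+1$ members intersect.* Otherwise, along a sequence $\delta\to0$, some fixed subfamily $S$ of size $u+d+1$ has a common point $p_\delta$ of norm one. Passing to a subsequence, let $p_\delta\to p^*$, and let $c_a^*$ be the lowest non-zero coefficient of $p^*$.

The point $p^*\in F_a$ lies in the closures of the halfspaces corresponding to $S\cap\mathcal W_a$. By Observation 2.1(a) and Lemma 5, $|S\cap\mathcal W_a|\le u+d-a$. If $a\ge1$, then $J_a\notin S$, since otherwise $0=c^*_{a-1}\ge\varepsilon\,a!\,|c_a^*|>0$. Consequently, $|S\cap\mathcal Z_a|\ge a+1$.

Let $P_\delta(\xi)$ be the polynomial $p_\delta(\delta\xi)$, scaled by a positive factor to have norm one. Pass to a subsequence with $P_\delta\to P\neq0$. For $l>a$, the ratio of the coefficients of $\xi^l$ and $\xi^a$ in $P_\delta$ is $O(\delta^{l-a})$. Thus $\deg P\le a$.

If $T_i\in S$, then $P(t_i)=0$. If $J_l\in S$, then $\varepsilon|P_\delta^{(l)}(z_l)|$ is less than $\delta$ times the coefficient of $\xi^{l-1}$ in $P_\delta$, and so $P^{(l)}(z_l)=0$. Hence $P$ satisfies $a+1$ equations of order at most $a$, contradicting (∗).

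*Step 4: Many subfamilies intersect.* By (12), every $0$-good subfamily intersects for small $\delta$. Now let $1\le a\le d$, let $Z\subseteq\mathcal Z_a$ have exactly $a$ members, and let $W$ be $a$-good. We claim that $Z\cup W$ intersects.

By (∗), any polynomial can be corrected, by adding a unique polynomial of degree less than $a$, so that it satisfies the equations of $Z$. This operation is linear and sends $\xi^a$ to $P_Z$. Define $p_\delta$ by letting $p_\delta(\delta\xi)$ be the corrected form of $p^{a,W}(\delta\xi)$. Since $\delta^{-a}p^{a,W}(\delta\xi)\to c_a\xi^a$, where $c_a>0$, we have

$$\delta^{-a}p_\delta(\delta\xi)\longrightarrow c_aP_Z(\xi).$$

So the coefficients of $p_\delta$ below degree $a$ are positive for small $\delta$ and tend to zero. Their positivity, together with the equations of $Z$, places $p_\delta$ in every member of $Z$. Also $p_\delta\to p^{a,W}$, so by (12) and continuity $p_\delta$ lies in every member of $W$. This proves the claim.

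*Step 5: Counting.* The subfamilies found in Step 4 are distinct. Those with $a=0$ contain no $T_i$. Those with $a\ge1$ contain some $T_i$, because $\mathcal Z_a$ has only $a-1$ other members. If $S$ arises from $a\ge1$, then $J_a\notin S$, so $|S\cap\mathcal Z_{a'}|\le a'-1$ for every $a'>a$, and $S$ cannot also arise from $a'$. Finally, $a$ and $S$ determine $Z$ and $W$.

By Lemma 4(a) and (b), the number of intersecting $m$-member subfamilies is therefore at least

$$\binom{m-1}d\binom{r}m+\sum_{a=0}^d\binom{\nu+a-1}{a}K_{d-a,u}(m-a).$$

After expanding $K_{d-a,u}$, the coefficient of $\binom u{m-l}$ in the sum, for $0\le l\le d$, is

$$\sum_{a=0}^l\binom{\nu+a-1}{a}\binom{u+d-a}{l-a}=\binom{\nu+u+d}{l}.$$

This identity follows by extracting the coefficient of $x^l$ from $(1-x)^{-\nu}(1-x)^{-(u+d-l+1)}$. Since $u=r-d$ and $\nu+u+d=n-r+d>r$, the total is $U_{d,m}(n,r)$. By Step 3 and part (a), equality holds. ∎

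### C. Fractional Kirchberger Theorem

*Proof of Theorem 1.3.* Both upper bounds follow by applying Theorem 1.2 to the cones (3). The samples with the more frequent label are separable, so $\beta\ge1/2$.

For equality, the case $r=n$ is trivial, so let $u=n-r\ge1$. Take a simple curve in $E^d$ that meets each hyperplane in at most $d$ points, such as $t\mapsto(t,t^2,\dots,t^d)$. Distinct labeled points on it give halfspaces (3) in general position.

Place $2u+d$ points along the curve with alternating labels. Deleting a point removes at most two label changes, so at least $d+1$ changes remain after any $u-1$ deletions. A hyperplane separating the remaining points would meet the curve at least $d+1$ times. Thus the halfspaces form a balanced family. Add $2r-n-d$ further points on the curve, close to the last point and with its label. Lemma 4(c) gives equality for all $m$. ∎

Every dataset of points whose halfspaces are in general position has $2r\ge n+d$. Indeed, for $k=n-r\ge1$, equation (7) gives $\gamma_{k-1}>0$, and Lemma 2 then forces $k-1<L/2$.

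Accuracies below $1/2$ occur when the classifier has no bias term. A labeled compact set in $E^{d+1}$ is classified correctly by a cone of linear functionals. By Lemma 1, every intersection pattern of cones arises in this way. Theorem 1.2 is thus the exact fractional Kirchberger theorem for hyperplanes through the origin, over the whole range of $r$.

### D. SVM Classification with a Margin

*Proof of Theorem 1.4.* Assign to each subset its optimal margin. This is $0$ if the subset is not separable and $\infty$ if it has only one label. In all other cases it is attained by the hard-margin SVM. There are finitely many subsets, so we can choose $\rho\in(0,w_0)$ larger than every optimal margin that is less than $w_0$.

A subset is then separable with margin $w_0$ if and only if the closed balls of radius $\rho$ around its points are separable. Theorem 1.3, applied to these balls, gives the bounds. For equality, dilate the point set of Section III-C until every separable subset has margin at least $w_0$. ∎

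The resulting guarantee concerns the hyperplane that classifies the most points with margin $w_0$. This hyperplane need not minimize the hinge loss.

### E. Non-linear Classification

*Proof of Theorem 1.5.* Use the standard lifting $\pi(x)=(x,\|x\|^2)\in E^{d+1}$. A separating hypersphere gives a hyperplane separating the lifted samples.

Conversely, suppose that $f(x)=b+\langle a,x\rangle+c\|x\|^2$ has the correct sign on each sample of a subset. If only one label occurs, a large hypersphere separates. Otherwise, compactness allows us to perturb $f$ so that $c\ne0$. Since $f$ takes both signs, its zero set is then a separating hypersphere. The bounds now follow from Theorem 1.3 in $E^{d+1}$.

For equality, we use the positive half of the moment curve, as in the usual construction of neighborly Delaunay triangulations [14]. If $(a,c)\ne0$, then $f(t,\dots,t^d)$ is a non-zero polynomial in $t$ whose coefficients above degree $d$ all lie in $\{0,c\}$. By Descartes' rule, it has at most $d+1$ positive zeros. Hence the curve $\pi(t,\dots,t^d)$, $t>0$, meets each hyperplane of $E^{d+1}$ at most $d+1$ times, and the construction of Section III-C applies to it. ∎

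## IV. Certifying Accuracy from Few Local Tests

As proposed in [2], one can test random subsets instead of examining all of them. Our bound determines how likely a dataset with poor accuracy is to pass such tests.

**Corollary 4.1.** *Let $0<t\le1/2$, and suppose that $\beta\le1-t$ in the setting of Theorem 1.3 or Theorem 1.4. The probability that $\phi$ independent, uniformly random $(d+2)$-subsets are all separable is at most $(1-\psi_d(t))^\phi$. No smaller bound holds for all $n$.*

*Proof.* The probability is $\alpha^\phi$, so the bound follows from (2) and the monotonicity of $\psi_d$. For $t<1/2$, the extremal datasets with $r=\lfloor(1-t)n\rfloor$ approach it as $n\to\infty$.

For $t=1/2$, start with an extremal dataset with $2r=n+d$. Append $d$ further points, obtained by duplicating existing points with the opposite label, so as to control the optimum, as follows. For $d\ge1$ it is simplest to duplicate every point: take $M$ points on the moment curve, each occurring with both labels. Then $\beta=1/2$ exactly. Any $d+2$ distinct points of the curve have a unique affine dependence up to scaling, and all its coefficients are non-zero. So exactly two of their $2^{d+2}$ labelings are not separable. Hence $\alpha\to1-2^{-d-1}=1-\psi_d(1/2)$ as $M\to\infty$. Dilation handles the margin. ∎

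Thus $\lceil\ln(1/\eta)/\psi_d(t)\rceil$ tests expose such a dataset with probability at least $1-\eta$. The same calculation from (1) has $t^{d+2}$ in place of $\psi_d(t)$. For $d=2$ and $t=0.1$, it requires about 34 times as many tests.

## V. Conclusion

We have determined the maximum number of intersecting $m$-tuples among $n$ cones in $E^{d+1}$ when no $r+1$ of them intersect. This gives the optimal relation between local separability and global accuracy for imprecise data, for a prescribed margin, and for hyperspheres.

One finite question remains. For classifiers with a bias term, the bound $U_{d,m}(n,r)$ holds in the narrow range $n\le2r<n+d$, but we have not shown that it is attained there. The extremal cones of Section III-B need not have the form (3). This does not affect the optimality of $\beta^*(\alpha)$.

## References

[1] P. Kirchberger, "Über Tchebychefsche Annäherungsmethoden," *Math. Ann.*, vol. 57, pp. 509–540, 1903.

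[2] C. Lee, M. Shabbir, and W. Abbas, "Quantifying classification performance using combinatorial geometry and local data analysis," manuscript.

[3] U. Wagner, "On k-sets and applications," Ph.D. dissertation, ETH Zürich, 2003.

[4] B. Bukh, J. Matoušek, and G. Nivasch, "Stabbing simplices by points and flats," *Discrete Comput. Geom.*, vol. 43, pp. 321–338, 2010.

[5] G. Kalai, "Intersection patterns of convex sets," *Israel J. Math.*, vol. 48, pp. 161–174, 1984.

[6] J. Eckhoff, "An upper-bound theorem for families of convex sets," *Geom. Dedicata*, vol. 19, pp. 217–227, 1985.

[7] B. Leroux, "The minimum neighborliness of a random polytope," arXiv:2307.05817, 2023.

[8] U. Wagner and E. Welzl, "A continuous analogue of the upper bound theorem," *Discrete Comput. Geom.*, vol. 26, pp. 205–219, 2001.

[9] S. Hayakawa, T. Lyons, and H. Oberhauser, "Estimating the probability that a given vector is in the convex hull of a random sample," arXiv:2101.04250, 2021.

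[10] R. P. Stanley, "The number of faces of a simplicial convex polytope," *Adv. Math.*, vol. 35, pp. 236–238, 1980.

[11] C. W. Lee, "Winding numbers and the generalized lower-bound conjecture," in *Discrete and Computational Geometry*, DIMACS Series, vol. 6. AMS, 1991, pp. 209–219.

[12] E. Welzl, "Entering and leaving j-facets," *Discrete Comput. Geom.*, vol. 25, pp. 351–364, 2001.

[13] G. Wegner, "d-collapsing and nerves of families of convex sets," *Arch. Math.*, vol. 26, pp. 317–321, 1975.

[14] R. Seidel, "On the number of faces in higher-dimensional Voronoi diagrams," in *Proc. 3rd Annual Symposium on Computational Geometry*, 1987, pp. 181–185.
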